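# Stabilizing Nash equilibria of medium access games by sparse altruism: a root-exponential law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$-player games in which each player's activity raises its own service and lowers everyone else's, and we study an interior Nash equilibrium at which all demands are met. Altruism does not move such an equilibrium, but it can stabilize it, at the cost of one feedback link per altruistic tie. We determine how much stability $m$ ties can buy, up to logarithmic factors in the exponent. Let $x=N/\sqrt m$. Suppose that the service Jacobian has entries of modulus between $1/\kappa$ and $\kappa$, and an inverse of norm at most $\kappa$. For $N\ge20$ and $11N\le m\le N^2$, we construct altruism weights with at most $m$ ties under which the Jacobi dynamics are locally asymptotically stable, with margin at least $(N\kappa)^{-Cx\log 2x}$. All players adjust at the same speed. Conversely, for a random family of such networks, realized by heavily loaded ALOHA with capture, and for $N\le m\le cN^2/\log^2N$, with high probability no choice of $m$ ties gives a margin above $e^{-cx}$.

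## I. Introduction

Users of a shared channel typically find their operating point by repeatedly responding to one another. A Nash equilibrium is useful to them only if this process converges to it and tolerates errors. For selfish ALOHA users, stability was studied in [2] and, with spatial reuse, in [3].

Kesidis, Jin, Azad and Altman [1] observed that, under throughput-based charges, altruism leaves the demand-meeting equilibria in place while changing their stability. In their two-player example, it stabilizes an equilibrium that is unstable under selfish play. One of their reasons for treating only two players was that the information needed by altruists would not scale to large networks. Later work lets the degree of altruism depend on the activity of others [4].

In this paper, we ask how that information requirement does scale. Say that player $i$ has a *tie* to player $j$ if it gives positive weight to $j$'s utility, and so must be informed of $j$'s service. Full cooperation stabilizes every nondegenerate demand-meeting equilibrium, but it uses $N(N-1)$ ties. Consider competitive networks whose entries and conditioning are polynomially bounded, and allow $k$ ties per player on average, with $11\le k\le cN/\log^2N$. We show that the best stability margin that can be guaranteed is

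$$\exp\big(-\sqrt{N/k}\,\big),$$

up to a factor between $c$ and $C\log^2N$ in the exponent. In particular:

- eleven ties per player, on average, always suffice for local stability;
- any fixed fraction of all possible ties suffices for an inverse-polynomial margin; and
- an inverse-polynomial margin can require of order $N^2/\log^2N$ ties.

The closest earlier result is the Fisher–Fuller theorem [5], which stabilizes a matrix with nonzero leading minors by a diagonal gain. It puts each coordinate on its own time scale, and it needs freedom in the signs and speeds of adjustment. Closing $k$ loops at a time in that way uses $N/k$ time scales. Our construction uses about $\sqrt{N/k}$, with nonnegative weights, equal speeds and no condition on minors. Qualitative information requirements for stability appear in [6], [7], [8]. Specially built plants whose stabilizing gains need very many bits appear in [9], [10]. We know of no published two-sided trade-off between the number of feedback links and the stability margin.

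Several ingredients have precedents. Claim 2 is a quantitative form of singular perturbation [11], and balancing the number of scales against the cost of one scale recalls Newman's approximation of $|x|$ [12]. Claim 4 follows directly from work on determinantal measures and volume sampling [13], [14], and we claim no novelty for it. Claims 7 and 8 are relatives of the eigenvalue-gap bounds of [15] and the block Krylov bounds of [16], [17]. Claim 6 uses the real Schur change of variables [18] and a logarithmic-energy estimate in the spirit of [19].

The paper is organized as follows. Section II gives the framework. Section III contains the main construction, and Section IV the matching bound. Section V discusses ALOHA and the scope of the results. After a summary, the Appendix proves the linear-algebraic estimate used in Section III.

## II. Altruistic games

### *A. Demand-meeting equilibria*

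We use the framework of [1]. Player $i$ chooses an action $q_i$, and player $j$ receives service $\gamma_j(q)$ at unit price $M$. Player $i$ maximizes

$$\sum_j\alpha_{ij}\big(U_j(\gamma_j(q))-M\gamma_j(q)\big),\qquad \alpha_{ij}\ge0,\quad\sum_j\alpha_{ij}=1. \tag{1}$$

All functions are $C^2$, and $U_j''<0$. A tie is an ordered pair $i\ne j$ with $\alpha_{ij}>0$.

Let $\hat q$ be an interior point at which all demands are met, *i.e.*, $U_j'(\gamma_j(\hat q))=M$ for all $j$. Every term of (1) is maximal at $\hat q$, so $\hat q$ is a Nash equilibrium point (NEP) for every $\alpha$. Put

$$J_{ji}=\frac{\partial\gamma_j}{\partial q_i}(\hat q),\qquad \omega_j=-U_j''(\gamma_j(\hat q)).$$

We call $J$ *$\kappa$-competitive* if

$$J_{ii}\in[1/\kappa,\kappa],\qquad -J_{ji}\in[1/\kappa,\kappa]\ \ (j\ne i),\qquad\|J^{-1}\|\le\kappa. \tag{2}$$

These are the signs assumed in [1]. Norms are Euclidean unless marked otherwise.

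Let $Q_i(q_{-i})$ be the maximizer of (1) near $\hat q_i$. It is the global best response whenever the services are affine in each single action, as in ALOHA. The Jacobi dynamics are

$$\dot q=Q(q)-q. \tag{3}$$

### *B. Altruism as feedback*

Call a matrix $G$ *sign-consistent* if its diagonal entries are nonnegative and its other entries are nonpositive. Call it *admissible* if, in addition, $(GJ)_{ii}=1$ for all $i$.

*Claim 1:* Under (2), the linearization of (3) at $\hat q$ is $\dot\xi=-GJ\xi$, where $G$ is admissible and has the same support as $\alpha$. Every admissible $G$ arises from some $\alpha$.

*Proof:* Differentiate the first-order condition for (1). The terms containing $U_j'-M$ vanish at $\hat q$, and the implicit function theorem gives

$$G_{ij}=\frac{\alpha_{ij}\omega_jJ_{ji}}{\sum_l\alpha_{il}\omega_lJ_{li}^2}.$$

Conversely, take row $i$ of $\alpha$ proportional to $(G_{ij}/(\omega_jJ_{ji}))_j$. □

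### *C. The stability margin*

Define

$$\rho(A)=\inf_{\operatorname{Re}z\ge0}\sigma_{\min}(zI+A).$$

The *margin* of $\alpha$ is $\rho(GJ)$. A positive margin implies local asymptotic stability of $\hat q$. Its reciprocal is the $L^2$ gain from errors in the linearized updates to deviations from equilibrium. The Laplace transform and a contour integral give

$$\frac1{\rho(A)}\le\int_0^\infty\|e^{-tA}\|\,dt\le\frac{C\|A\|}{\rho(A)^2},$$

so the margin also controls the settling time.

The function $\rho$ is 1-Lipschitz, and a similarity changes it by at most a factor equal to its condition number. In particular, we may work with $JG$ instead of $GJ$.

## III. Stabilization by sparse altruism

Let $\Lambda=N\kappa$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in a conclusion may depend on those in its hypothesis.

A quantity is *moderate* if its norm is at most $\Lambda^C$. A square matrix $S$ is *regular* if $S$ and the inverses of all its leading principal submatrices $S_{[t]}$ are moderate. The Schur complement $S/S_{[t]}$ of a regular matrix is regular, because the inverses of its leading blocks are submatrices of inverses of leading blocks of $S$.

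We first use $O(N)$ ties to remove the constraints on signs and speeds. We then show that a diagonal plus low-rank gain gives the desired margin. Finally, a small set of players implements the low-rank term.

### *A. Separating time scales*

For $N\times d$ matrices $W,V$ with $V^TJW$ invertible, the *reduced network* is

$$\bar J=\Pi J,\qquad \Pi=I-JW(V^TJW)^{-1}V^T.$$

Here $\Pi$ is a projection onto $\ker V^T$, and $\bar JW=0$. The next claim does not use the signs of $J$.

*Claim 2:* Let $J,W,V,G_1$ have norms at most $\Theta$, where $\Theta\ge2$. Suppose that $V^TJW$, and the restriction of $\bar JG_1$ to $\ker V^T$, both have margin at least $1/\Theta$. Then

$$\rho\big(J(\mu WV^T+G_1)\big)\ge\Theta^{-C}\qquad\text{for all }\mu\ge\Theta^C.$$

This remains true if $W,V,G_1$ are first changed by at most $\Theta^{-C}$.

*Proof:* Write vectors as $JWa+y$ with $y\in\ker V^T$. This change of coordinates has condition number at most $\Theta^C$, and it puts the matrix in the form

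$$\begin{pmatrix}\mu V^TJW+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad \|B_{ij}\|\le\Theta^C,\quad B_{22}=\bar JG_1|_{\ker V^T}.$$

Add $zI$ with $\operatorname{Re}z\ge0$. The upper left block has an inverse of norm at most $2\Theta/\mu$. Its Schur complement is within $\Theta^C/\mu$ of $zI+B_{22}$. Block inversion proves the bound.

Up to powers of $\Theta$, the second hypothesis is a lower bound on the margin of $\Pi JG_1\Pi+(I-\Pi)$. This matrix and $V^TJW$ are locally $\Theta^C$-Lipschitz in the data, which gives the last assertion. □

### *B. Removing the constraints on signs and speeds*

*Claim 3:* Let $N\ge20$ and let $J$ satisfy (2). There are moderate $N\times d$ matrices $W,V$, with $d\le10$, such that:

(a) $WV^T$ is admissible and has at most $6N$ nonzero entries;

(b) $\rho(V^TJW)\ge\Lambda^{-C}$;

(c) the range of $W$ contains a moderate vector $w^-$ with all entries at most $-\Lambda^{-C}$;

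(d) the range of $V$ contains $f_s=(1^s,2^s,\dots,N^s)^T$ for $s=0,1,2$.

*Proof:* We construct the columns in succession.

*The first two columns.* Take $V=[e_1,e_2]$, and let the rows of $W$ be

$$p_1(1,-1-\delta),\qquad p_2(-1-\delta,1),\qquad p_i(-1,-1)\ \ (i\ge3).$$

Here $0<\delta<1$, and the numbers $p_i\in[1/(3\kappa),\kappa]$ are chosen to make $WV^T$ admissible. Then $V^TJW$ has trace $N$.

Let $W_0$ be the top $2\times2$ block of $W$. Put $b_i=-(J_{1i},J_{2i})^T$ and $b=\sum_{i\ge3}p_ib_i$. Then $V^TJW=J_{[2]}W_0+b\mathbf 1^T$, so

$$\det(V^TJW)=\det J_{[2]}\det W_0+\mathbf 1^T\operatorname{adj}(W_0)\operatorname{adj}(J_{[2]})\,b.$$

All entries of $b$ and of both adjugates are at least $\Lambda^{-C}$, while $|\det W_0|\le3\kappa^2\delta$. For a sufficiently small $\delta=\Lambda^{-C}$, the determinant is therefore at least $\Lambda^{-C}$, and (b) holds. Also, $w^-=W\mathbf 1$ satisfies (c).

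We next append pairs of columns $(w,v)$ to $(W,V)$. Each $wv^T$ will be sign-consistent. Each new pivot of $V^TJW$ will be at least $\Lambda^{-C}$; this pivot is $v^T\bar Jw$, where $\bar J$ is the current reduced network. At each step, $\varepsilon$ denotes a sufficiently small number of the form $\Lambda^{-C}$.

*The third column.* Label players $3,4,5$ as $j,i,i'$ so that $b_j=ab_i+a'b_{i'}$ with $a,a'\ge0$. This is possible because the three vectors lie in the positive quadrant, and then $a,a'\le\kappa^2$. Row $j$ of $\bar J$ differs from row $j$ of $J$ by a combination of the first two rows of $J$. Hence

$$\bar J_{jj}-a\bar J_{ji}-a'\bar J_{ji'}=J_{jj}-aJ_{ji}-a'J_{ji'}\ge1/\kappa.$$

So at least one of the following cases applies.

- If $\bar J_{jj}\ge\Lambda^{-C}$, put $l=j$ and $l'=6$, and append $(e_l,\ e_l-\varepsilon e_{l'})$.
- If $\bar J_{jl}\le-\Lambda^{-C}$ for some $l\in\{i,i'\}$, put $l'=j$ and append $(-e_l,\ e_{l'})$.

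From now on $l$ is fixed, and $e_l$ is in the range of $W$.

*The general step.* Suppose that $e_l$ is at distance at least $\Lambda^{-C}$ from the range of $V$. The row $e_l^T\bar J$ has the form $(e_l-Va)^TJ$ for a vector $a$, so its norm is at least $\Lambda^{-C}$. It is orthogonal to $w^-$, and so it has an entry $\bar J_{li}\le-\Lambda^{-C}$. Call $i$ the *helper*. Since $\bar JW=0$, the vector $e_i$ is not yet in the range of $W$; in particular, $i\ne l$. For any moderate $f\ge0$ whose $i$th entry is zero, we may append

$$(-e_i,\ e_l+\varepsilon f).$$

For each $s=0,1,2$, perform this step with $f=f_s-i^se_i$, where $i$ is the helper. Then, unless $i\in\{1,2,l'\}$, perform it again with $f=e_i$. This is allowed because the next helper differs from $i$. Finally, perform it once with $f=0$.

We check the distance condition. Consider $e_1,e_2,e_l,e_{l'}$ and the nonzero vectors $f$ used so far. They are linearly independent: at most seven coordinates are singled out, and a nonzero quadratic cannot vanish at all the others. They are boundedly many moderate integer vectors, so their Gram determinant is at least one and their least singular value is at least $\Lambda^{-C}$. Before the last step, $[e_l,V]$ is obtained from them by a change of basis that is moderate and has a moderate inverse. The distance condition follows. After the last step, (d) holds and $d\le10$.

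*Scaling.* Multiply columns $3,\dots,d$ of $W$ by successively smaller numbers $\varepsilon_3,\dots,\varepsilon_d$ of the form $\Lambda^{-C}$. Applying Claim 2 to the successive leading blocks of $V^TJW$ gives (b). This argument uses only bounds on the norm, the first $2\times2$ block and the pivots. It therefore holds uniformly when the unscaled $W$ is perturbed by at most a fixed $\Lambda^{-C}$.

The numbers $s_i=(WV^TJ)_{ii}$ are now within $\varepsilon_3\Lambda^C$ of one. For sufficiently small $\varepsilon_3$, dividing row $i$ of $W$ by $s_i$ is such a perturbation. It makes $WV^T$ admissible and preserves (b)–(d). The support consists of two columns, three rows and at most ten further entries. □

### *C. Diagonal plus low-rank gains*

*Claim 4:* If an $n\times n$ matrix $S$ and its inverse are moderate, with $n\le N$, then some ordering of its columns makes it regular.

*Proof:* Let $T_t$ consist of the first $t$ rows of $S$. Give each $t$-set of columns a probability proportional to the square of the corresponding minor of $T_t$. Lyons [13, Theorem 6.2] proved that such laws, for nested row spaces, are stochastically ordered. Equivalently, they can be coupled so that the sets are nested. Gluing these couplings gives a random ordering of the columns whose first $t$ elements have the stated law, for every $t$. By Cramer's rule and the Cauchy–Binet formula,

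$$\mathbb E\|S_{[t]}^{-1}\|_F^2\le(n-t+1)\operatorname{tr}\big((T_tT_t^T)^{-1}\big)\le n^2\|S^{-1}\|^2.$$

Sum over $t$, and choose an ordering for which the sum is at most its mean. □

*Claim 5:* Let $S$ be regular, of order $n\le N$. Let $1\le r\le N$ and $y=\sqrt{N/r}$. There are a diagonal matrix $D$, with any prescribed signs, and a matrix $Z$ of rank at most $r$, such that

$$\|D\|,\quad\|Z\|,\quad 1/\rho\big(S(D+Z)\big)\ \le\ \Lambda^{Cy\log2y}.$$

The proof is in the Appendix. The matrix $D$ spreads the spectrum over about $y$ scales. A rank-$r$ feedback controls the modes of one scale at a cost exponential in about $y$. The same feedback can serve all the scales, and this cost is paid only once.

### *D. The main result*

*Theorem 1:* Let $N\ge20$, let $J$ be $\kappa$-competitive, and let $11N\le m\le N^2$. Put $x=N/\sqrt m$. There is an altruism matrix with at most $m$ ties under which $\hat q$ is locally asymptotically stable for (3), with margin at least

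$$(N\kappa)^{-Cx\log2x}.$$

*Proof:* Put $r=\lfloor m/(11N)\rfloor$, so that $\sqrt{N/r}\le5x$. Let $\Theta=\Lambda^{Cx\log2x}$.

*Reduction.* Take $W,V$ from Claim 3. In each, choose a $d\times d$ minor of largest modulus. Let $\mathcal I$ and $\mathcal R$ be the sets of remaining row indices of $W$ and $V$, respectively, and let $E_{\mathcal I},E_{\mathcal R}$ be the corresponding columns of the identity. By (b), the matrices $[W,E_{\mathcal I}]$ and $[V,E_{\mathcal R}]$ have moderate inverses.

The matrix $S=E_{\mathcal R}^T\bar JE_{\mathcal I}$ is a Schur complement in $[V,E_{\mathcal R}]^TJ[W,E_{\mathcal I}]$, so $S$ and $S^{-1}$ are moderate. If $G_1=E_{\mathcal I}\hat GE_{\mathcal R}^T$, then in the coordinates indexed by $\mathcal R$, the restriction of $\bar JG_1$ to $\ker V^T$ is $S\hat G$. By Claim 4, we may order $\mathcal I$ so that $S$ is regular.

*Implementing the low-rank term.* Apply Claim 5 to $S/S_{[r]}$. Prescribe a positive entry of $D$ if its position in $G_1$ is on the diagonal, and a negative entry otherwise. Factor $Z=Z_1Z_2$, with inner dimension $r$ and norms at most $\Theta$. Set

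$$\hat G=\begin{pmatrix}\mu^2S_{[r]}^{-1}&\mu S_{[r]}^{-1}Z_2\\-\mu Z_1&D\end{pmatrix}
=\mu^2\begin{pmatrix}S_{[r]}^{-1}\\-Z_1/\mu\end{pmatrix}\begin{pmatrix}I&Z_2/\mu\end{pmatrix}+\begin{pmatrix}0&0\\0&D+Z\end{pmatrix}.$$

Apply Claim 2 to the network $S$. With the terms $Z_i/\mu$ omitted, the two matrices in its hypothesis are $I$ and $(S/S_{[r]})(D+Z)$. For a sufficiently large $\mu=\Theta^C$, the omitted terms are allowed perturbations. Thus $\|\hat G\|\le\Theta^C$ and $\rho(S\hat G)\ge\Theta^{-C}$.

*Correcting the signs.* Let $H$ consist of the first $r$ elements of $\mathcal I$ and the first $r$ elements of $\mathcal R$. Outside the rows and columns indexed by $H$, the matrix $G_1$ has at most $N$ nonzero entries, all of the correct sign.

For $h\in H$, let $g_h$ be the vector whose $j$th entry is $\frac12-(j-h)^2$. It is positive at $h$ and negative elsewhere. By (d), it lies in the range of $V$. Replace $G_1$ by

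$$G_1+\mu_1w^-\sum_{h\in H}e_h^T+\mu_2\sum_{h\in H}e_hg_h^T.$$

Choosing first $\mu_1$ and then $\mu_2$ as sufficiently large powers of $\Theta$ makes this matrix sign-consistent. The restriction of $\bar JG_1$ to $\ker V^T$ is unchanged, because $\bar Jw^-=0$ and each $g_h^T$ vanishes on $\ker V^T$.

*Equalizing the speeds.* For a sufficiently large $\mu_3=\Theta^C$, put

$$G=\operatorname{diag}(1/s_i)\,(WV^T+G_1/\mu_3),\qquad s_i=1+(G_1J)_{ii}/\mu_3.$$

This matrix is admissible. The row scaling changes $W$ and $G_1$ by an amount allowed in Claim 2. Hence $\rho(GJ)\ge\Theta^{-C}$. Finally, $G$ has at most $4rN+N+6N\le m$ nonzero entries, and Claim 1 supplies the altruism matrix. □

## IV. A matching bound for random networks

Let $X$ be an $N\times N$ matrix of independent standard real Gaussians.

### *A. A fixed gain rarely stabilizes*

*Claim 6:* Let $G$ be any fixed real matrix, and let $L\ge\max(1,\log N)$. The probability that $\|GX\|\le e^L$ and $\rho(GX)\ge e^{-L}$ is at most

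$$\exp(-cN^2/L+CNL).$$

*Proof:* We may assume that $G$ is invertible. On the stated event, the eigenvalues are $\lambda_a=e^{t_a+i\phi_a}$, with $|t_a|\le L$ and $|\phi_a|<\pi/2$. They are almost surely distinct.

*Schur coordinates.* Write $GX=O(B+R)O^T$. Here $O$ is orthogonal, $R$ is strictly block upper triangular, and $B$ is block diagonal. Its blocks $B_i$ have order two, except for one of order one if $N$ is odd. We allow two real eigenvalues to share a block. There are at most $N!$ invariant flags giving such a decomposition.

The Jacobian is a constant times

$$\Delta(B)=\prod{}'\,|\lambda_a-\lambda_b|,$$

where a prime denotes unordered pairs in different blocks [18]. Indeed, the block lower triangular part of the differential is a triangular system with diagonal maps $Y\mapsto YB_j-B_iY$.

Factor $G^{-1}O=O'T$, with $O'$ orthogonal and $T$ upper triangular. The density of $GX$ is proportional to $\exp(-\|T(B+R)\|_F^2/2)$. Integrating out $R$ leaves a measure $\Delta\,d\nu$ of total mass at most $N!$, where

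$$d\nu=c(O)\prod_i\exp(-\|T_{ii}B_i\|_F^2/2)\,dB\,dO.$$

The measure $\nu$ is invariant when each block of order two is multiplied on the right by a rotation. Let $\bar\Delta$ be the average of $\Delta$ over these rotations. Then $\int\bar\Delta\,d\nu\le N!$.

On our event, choose a flag that pairs the real eigenvalues consecutively in increasing order. The probability is therefore at most

$$N!\,\sup\Delta(B)/\bar\Delta(B), \tag{4}$$

where the supremum is over blocks with that pairing, the above eigenvalue bounds, and $\|B_i\|\le e^L$.

*The denominator.* For a block of order two, let $r_i=\sqrt{\det B_i}$. After a shift of the rotation angle $\phi$, the rotated block has trace $a_i\cos\phi$, where

$$a_i^2=\|B_i\|_F^2+2\det B_i,\qquad 2r_i\le a_i\le2e^L.$$

Restrict the average to the angles with $a_i\cos\phi=2r_i\cos\psi$, $0\le\psi\le\pi$. The rotated block then has eigenvalues $r_ie^{\pm i\psi}$, and $d\phi\ge e^{-2L}\sin\psi\,d\psi$.

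The mean of $\log|z-re^{i\psi}|$ over a circle is $\log\max(|z|,r)$, and the mean of $\log\sin\psi$ is $-\log2$. Also, replacing each eigenvalue's modulus by the $r_i$ of its block changes the numbers $t_a$ by at most $2L$ in total, because the real eigenvalues are paired consecutively. Jensen's inequality now gives

$$\log\bar\Delta\ge\sum{}'\max(t_a,t_b)-CNL.$$

Writing $w_{ab}=e^{-|t_a-t_b|+i(\phi_a-\phi_b)}$, we obtain

$$\log(\Delta/\bar\Delta)\le\sum{}'\log|1-w_{ab}|+CNL. \tag{5}$$

*The energy.* Put $\theta=e^{-1/N}$. For $|w|\le1$, we have $\theta|1-w|^2\le|1-\theta w|^2$ and $|1-\theta w|\ge1/(2N)$. Expand $\log|1-\theta w|$ in a power series and restore the pairs within blocks. This gives

$$\sum{}'\log|1-w_{ab}|\le-\frac12\sum_{h\ge1}\frac{\theta^h}{h}E_h+CN\log 2N,\qquad E_h=\sum_{a,b}w_{ab}^h. \tag{6}$$

Direct integration shows that

$$E_h=2h\int|F_h(s)|^2ds\ge0,\qquad F_h(s)=\sum_{a:\,t_a<s}e^{ih\phi_a-h(s-t_a)}.$$

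Let $g=h$ on $[-L,L]$, let $g(s)=2he^{-h(s-L)}$ for $s>L$, and let $g=0$ elsewhere. Then $\int F_hg=m_h:=\sum_ae^{ih\phi_a}$ and $\int g^2=2h(Lh+1)$. By Cauchy–Schwarz, $E_h\ge|m_h|^2/(Lh+1)$.

For $|\phi|\le\pi/2$, we have $2\cos\phi-\cos2\phi\ge1$. Thus $2|m_1|+|m_2|\ge N$, and so $E_1+E_2\ge cN^2/L$. Substitution in (4)–(6) proves the claim. □

### *B. No sparse altruism does substantially better*

Consider the random network

$$J=2I-\mathbf 1\mathbf 1^T+\sigma X,\qquad\sigma=\frac1{6\sqrt{\log N}}. \tag{7}$$

*Theorem 2:* With probability $1-O(1/N)$, the network (7) is $N^2$-competitive and has the following property. For every $N\le m\le cN^2/\log^2N$, every altruism matrix with at most $m$ ties has margin at most

$$\exp(-cN/\sqrt m).$$

The weights may depend on $J$. The bound also holds if each player may multiply its adjustment in (3) by its own step size in $(0,1]$.

*Proof:* Let $L=c_1N/\sqrt m$, with $c_1$ a small constant. The range of $m$ ensures that $L\ge3\log N$.

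Let $\mathcal G$ consist of the matrices $G_0+uv^T$ in which $G_0$ has at most $2m$ nonzero entries, and all entries of $G_0,u,v$ have modulus at most $e^L$. Let $\mathcal E$ be the set of matrices $Y$ with $\|Y\|\le e^L$ for which some $G'\in\mathcal G$ satisfies

$$\|G'Y\|\le e^L,\qquad\rho(G'Y)\ge e^{-L}.$$

Round the entries of $G_0,u,v$ to multiples of $e^{-6L}$. This leaves at most $e^{CmL}$ possibilities and changes $G'Y$ by at most $4e^{-3L}$. Claim 6, applied with $2L$, gives

$$\mathbb P(X\in\mathcal E)\le\exp(CmL-cN^2/L)\le\exp(-N^{3/2})$$

when $c_1$ is small enough.

Now let $Y=X+2I/\sigma$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

$$\mathbb P(Y\in\mathcal E)\le\mathbb P(X\in\mathcal E)^{1/2}e^{2N/\sigma^2}\le\exp(-N^{3/2}/2+72N\log N).$$

This remains negligible after summing over $m$.

Sankar, Spielman and Teng [20] proved that $\mathbb P(\|(A+X)^{-1}\|\ge t)\le C\sqrt N/t$ for every fixed $A$. Together with the Gaussian tail bound, this shows that with probability $1-O(1/N)$,

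$$\|Y^{-1}\|\le N^2,\qquad\|J^{-1}\|\le N^2,\qquad\max_{i,j}|\sigma X_{ij}|\le\tfrac12.$$

On this event, $J$ is $N^2$-competitive and $\|Y\|\le e^L$.

Let $G$ be the gain of an altruism matrix with at most $m$ ties, including any step sizes. It is sign-consistent and $(GJ)_{ii}\le1$. Hence each row of $G$ has $\ell^1$ norm at most $2$, and $\|GJ\|\le3N$. Since $J=\sigma Y-\mathbf 1\mathbf 1^T$,

$$GJ=G'Y,\qquad G'=\sigma G-(G\mathbf 1)(Y^{-T}\mathbf 1)^T\in\mathcal G.$$

A margin of at least $e^{-L}$ would therefore imply $Y\in\mathcal E$. □

## V. Discussion: ALOHA and the scope of the results

### *A. Slotted ALOHA with capture*

Suppose that a transmission by $i$ destroys a simultaneous packet of $j$ with probability $h_{ij}$, independently of other transmissions. Then

$$\gamma_j=q_j\prod_{i\ne j}(1-h_{ij}q_i).$$

Classical ALOHA is the case $h_{ij}=1$.

Let $J$ have the signs in (2) and entries of modulus in $[1/2,3/2]$, as (7) does with high probability. Choose

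$$\hat q_i=\frac34,\qquad h_{ij}=\frac43\cdot\frac{|J_{ji}|}{J_{jj}+|J_{ji}|}\le1,$$

and take the demands to be $\gamma_j(\hat q)$. The service Jacobian is then $J$, up to positive row factors. These factors do not change the set of attainable matrices $GJ$, so both theorems apply to these ALOHA games.

### *B. Limitations*

The ALOHA instances just described are heavily congested, with throughputs exponentially small in $N$. Theorem 2 does not say that lightly loaded networks need many ties. It also applies to the affine services $\gamma(q)=\gamma(\hat q)+J(q-\hat q)$, for which $\hat q$ is the only demand-meeting point.

Both theorems concern local stability under fixed weights. The weights in Theorem 1 depend on $J$ and on the curvatures $\omega_j$, and they are far from symmetric. The budget counts ties in total, so a few players may each have $N-1$ of them. For polynomial $\kappa$, a factor of order $\log N\log2x$ remains between the two exponents.

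## VI. Summary

We studied how much altruism is needed to stabilize a demand-meeting Nash equilibrium. For every nonsingular competitive network with $N\ge20$, a total of $11N$ ties suffices, with no change to the Jacobi dynamics. Robustness is more expensive. For polynomial $\kappa$ and $11N\le m\le cN^2/\log^2N$, the best guaranteed margin with $m$ ties is $\exp(-N/\sqrt m)$, up to logarithmic factors in the exponent.

## Appendix: Diagonal plus low-rank stabilization

### *A. Separating eigenvalues*

*Claim 7:* For every invertible real $n\times n$ matrix $A$, there is a diagonal $D$ with entries in $[1,2]$ such that $DA$ has simple eigenvalues, any two of which satisfy $|\lambda-\lambda'|\ge|\lambda|/(64n^3)$.

*Proof:* The polynomial $p(z;d)=\det(zI-DA)$ is homogeneous, and it is affine in each $d_i$. A repeated irreducible factor could involve no $d_i$, so it would be $z$. This is impossible because $\det A\ne0$. Thus the discriminant in $z$ is a nonzero polynomial, of degree at most $2n$ in each $d_i$.

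Let $\delta=1/(8n^2)$, and choose $d$ uniformly in $[1,2]^n$. With positive probability, each $d_i$ is at distance at least $\delta$ from all complex zeros of the discriminant in that variable. Fix such a $d$.

Each eigenvalue satisfies $\sum_id_i\partial_i\lambda=\lambda$. Choose $i$ with $|\partial_i\lambda|\ge|\lambda|/(2n)$, and vary $d_i$ in the complex disc of radius $\delta$. All roots remain simple and holomorphic there.

A number that is a root for two values of $d_i$ is a root for all values, since $p$ is affine in $d_i$. The branch through it is then constant. Hence our nonconstant branch $\lambda$ is injective and omits the initial values of the other roots. By Koebe's one-quarter theorem, its image contains the disc of radius $\delta|\partial_i\lambda|/4$ about its initial value. □

### *B. Observing one scale*

*Claim 8:* Let $A$ be real of order $b\le N$, with $\|A\|\le1$ and eigenvalues pairwise at least $\Lambda^{-C}$ apart. Let $r,\beta$ be positive integers with $b\le\beta r$. There are a matrix $F$ with at most $r$ unit rows, and an integer $\tau\le C\beta\log^22\beta$ depending only on $\beta$, such that

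$$\max_{0\le h<\tau}|FA^hv|\ge\Lambda^{-C\tau}|v|\qquad\text{for all }v.$$

*Proof:* Put $t=\lceil C_1\beta\log2\beta\rceil$, with $C_1$ large, and $\tau=\lceil t\log_22t\rceil$.

If $t\ge b$, one row suffices. With positive probability, a random real unit vector $f$ has inner product of modulus at least $\Lambda^{-C}$ with every unit eigenvector. Some eigenprojection of $v$ has norm at least $|v|/b$. By Lagrange interpolation, that projection is a polynomial in $A$ of degree less than $b$, with coefficients at most $\Lambda^{Cb}$. The bound follows.

Now let $t<b$. For a subspace $\mathcal X$ of dimension $w>16b/t$, put $k=\lfloor wt/(16b)\rfloor$. Then $1\le k\le w/16$.

*Polynomials.* Let $p$ be a real polynomial of degree less than $k$ whose coefficient vector has unit norm. Write

$$p(z)=a\prod_{|\zeta|\le2}(z-\zeta)\prod_{|\zeta|>2}(1-z/\zeta).$$

Comparing coefficients gives $|a|\ge3^{-k}$. By the separation hypothesis, $|p(\lambda)|\ge\Lambda^{-Ck}$ at all but at most $k$ eigenvalues.

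On the invariant subspace of the remaining eigenvalues, $p(A)$ has norm at most $\Lambda$ and determinant of modulus at least $\Lambda^{-Ckb}\ge\Lambda^{-Cwt}$. Hence, for a suitable $\eta=\Lambda^{-Ct}$, at most $k+w/8$ singular values of $p(A)$ are below $\eta$. Its restriction to any subspace $\mathcal X'$ of dimension at least $w/2$ therefore has at least $2k$ singular values of size at least $\eta$.

*One row.* For a standard Gaussian vector $f$ and fixed $p$, it follows that

$$\mathbb P\big(\|f^Tp(A)|_{\mathcal X'}\|\le\varepsilon\big)\le(\varepsilon/\eta)^{2k}.$$

With probability at least $3/4$ we have $|f|\le2\sqrt b$, and then this norm is $2b$-Lipschitz in $p$. The unit coefficient vectors have an $\varepsilon/(4b)$-net of size at most $(12b/\varepsilon)^k$. Take $\varepsilon=\eta^2/(24b)$ and apply a union bound. After normalizing, we obtain a unit $f$ for which the $k$ functionals $f^TA^h|_{\mathcal X'}$, $h<k$, have least singular value at least $\Lambda^{-Ct}$.

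*One round.* Start with $\mathcal X'=\mathcal X$. Choose such a row, replace $\mathcal X'$ by the common kernel of its $k$ functionals, and repeat until $\dim\mathcal X'<w/2$. This uses at most $32b/t$ rows and produces $n'$ functionals on $\mathcal X$, where $w/2<n'\le w$.

In an orthonormal basis adapted to the successive kernels, their matrix is block triangular. The product of its $n'$ singular values is thus at least $\Lambda^{-Ctn'}$, and each is at most $\Lambda$. So at least half of them are at least $\Lambda^{-Ct}$. The new functionals are therefore bounded below by $\Lambda^{-Ct}$ on a subspace $\mathcal X_0\subset\mathcal X$ of dimension at least $w/4$.

*Successive rounds.* Let $\mathcal O$ be the matrix of all functionals chosen so far. Let $\mathcal X$ be the span of its right singular vectors with singular value below $\delta$, including its kernel. Initially $\mathcal O=0$ and $\delta=1$. Perform a round on $\mathcal X$, and call the new functionals $\mathcal O'$. For $v_1\perp\mathcal X$ and $v_2\in\mathcal X_0$,

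$$|\mathcal O(v_1+v_2)|\ge\delta|v_1|,\qquad|\mathcal O'(v_1+v_2)|\ge\Lambda^{-Ct}|v_2|-\Lambda|v_1|.$$

The enlarged matrix thus has at most $3w/4$ singular values below $\delta\Lambda^{-Ct}$.

After $O(\log2t)$ rounds we have $w\le16b/t$, and we finish by adding an orthonormal basis of $\mathcal X$ as rows. The resulting lower bound is $\Lambda^{-C\tau}$. The number of rows is at most $C(b/t)\log2t$, which is at most $r$ for large $C_1$. □

### *C. Proof of Claim 5*

Changing the signs of columns preserves regularity, so it suffices to find a positive $D$. By similarity, it also suffices to bound the margin of $(D+Z)S$.

Put $\beta=\lceil y/\log2y\rceil$. Divide the indices into consecutive groups $0,\dots,\ell-1$, each of size $\beta r$ except possibly the last. Both $\ell$ and the integer $\tau$ of Claim 8 are at most $Cy\log2y$.

Let $\varepsilon=\Lambda^{-C}$, with the constant to be fixed below. By Claim 7, choose $D$ with entries in $[\varepsilon^j,2\varepsilon^j]$ on group $j$, so that $A=DS$ has relative eigenvalue gaps at least $1/(64n^3)$.

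*1) Spectral decomposition.* There is a moderate $K\ge2$, independent of $\varepsilon$, such that

$$\|(I-A/z)^{-1}\|\le K\quad\text{if }z\ne0\text{ and }|z|/\varepsilon^j\notin(1/K,K)\text{ for every }j. \tag{8}$$

To see this, call the groups with $\varepsilon^j\ge K|z|$ fast ($f$), and the others slow ($s$). Then

$$I-A/z=\begin{pmatrix}D_f/z&0\\0&I\end{pmatrix}\left[\begin{pmatrix}-S_{ff}&-S_{fs}\\0&I\end{pmatrix}+E(z)\right],\qquad\|E(z)\|\le\frac{1+2\|S\|}{K}.$$

The first factor has an inverse of norm at most one. The constant matrix in brackets has a moderate inverse, by regularity. This proves (8) for large $K$. The argument principle, applied to the same factorization, shows that the number of eigenvalues outside the circle of radius $|z|$ equals the number of fast indices.

For $\varepsilon<K^{-2}$, let $\Pi_j$ be the spectral projection for the annulus $\varepsilon^j/K<|z|<K\varepsilon^j$. These projections are real and sum to $I$, and each has rank at most $\beta r$. For $f$ holomorphic on the closed annulus, contour integration gives

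$$\|f(A)\Pi_j\|\le2K\max|f|. \tag{9}$$

Put $\theta_j=4K^2\varepsilon^j$. The restriction of $A/\theta_j$ to the range of $\Pi_j$ satisfies the hypotheses of Claim 8, with constants independent of $\varepsilon$. Let $F_j$ be the resulting matrix, padded with zeros to $r$ rows. Set $F=\sum_jF_j\Pi_j$. This matrix is moderate, again independently of $\varepsilon$.

*2) Observing all scales together.* For $0\le h<\tau$, define

$$\varphi_h(s)=\frac{s^{\tau+h}}{(1-s)^{3\tau}}.$$

Given a unit vector $v$, choose $j$ with $|\Pi_jv|\ge1/n$. Applying (9) to $1/\varphi_0(z/\theta_j)$ gives $|\varphi_0(A/\theta_j)\Pi_jv|\ge\Lambda^{-C\tau}$. By Claim 8, for some $h$,

$$|F\varphi_h(A/\theta_j)\Pi_jv|\ge\Lambda^{-C\tau}.$$

The function $\varphi_h$ vanishes to order at least $\tau$ at both zero and infinity. By (9), the other scales together contribute at most $(\Lambda^C\varepsilon)^\tau$ to $F\varphi_h(A/\theta_j)v$. The constants in both bounds are independent of $\varepsilon$. We can therefore fix $\varepsilon=\Lambda^{-C}\le1/(4K^3)$ so that

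$$|F\varphi_h(A/\theta_j)v|\ge\Lambda^{-C\tau}.$$

Let $R_j=(I-A/\theta_j)^{-1}$, which has norm at most $K$ by (8). The function $\varphi_h$ is a combination of the powers $(1-s)^{-g}$, $1\le g\le3\tau$, with coefficients of total modulus at most $4^\tau$. Hence the stacked map $v\mapsto(FR_j^gv)_{j,g}$ has least singular value at least $\Lambda^{-C\tau}$. By duality, every unit vector $\xi_0$ has a representation

$$\xi_0=\sum_{j<\ell}\sum_{g=1}^{3\tau}(R_j^T)^gF^Ta_{jg},\qquad|a_{jg}|\le\Lambda^{C\tau}. \tag{10}$$

*3) Constructing the feedback.* Consider the control system $\dot\xi=-A^T\xi+F^Tu$. For one term of (10), put $v_i=(R_j^T)^iF^Ta_{jg}$, so that $-A^Tv_i=\theta_j(v_{i-1}-v_i)$. Then

$$\xi(t)=e^{-\theta_jt}\sum_{i=0}^{g-1}\frac{(\theta_jt)^i}{i!}v_{g-i},\qquad u(t)=-\theta_je^{-\theta_jt}\frac{(\theta_jt)^{g-1}}{(g-1)!}a_{jg}$$

solve the system with $\xi(0)=v_g$. Each weight $e^{-\theta_jt}(\theta_jt)^i/i!$ is at most one and has integral $1/\theta_j\le\varepsilon^{-\ell}$. Summing over (10), every unit initial state admits a control with

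$$\int_0^\infty(|\xi|^2+|u|^2)\,dt\le\Theta:=\Lambda^{C(\ell+\tau)}.$$

By the linear-quadratic regulator theorem [21, Ch. 10], the optimal cost is a quadratic form whose matrix $P$ satisfies $0\preceq P\preceq\Theta I$ and

$$AP+PA^T+PF^TFP=I.$$

Set $\hat A=A+PF^TF$. Then $\hat AP+P\hat A^T\succeq I$. For a complex unit vector $v$ and $\operatorname{Re}z\ge0$,

$$1\le2\operatorname{Re}\,v^*P(zI+\hat A^T)v\le2\Theta\,|(zI+\hat A^T)v|.$$

Thus $\rho(\hat A)\ge1/(2\Theta)$. Finally, $\hat A=(D+Z)S$ with $Z=PF^TFS^{-1}$, which has rank at most $r$ and norm at most $\Lambda^C\Theta$. □

## References

[1] G. Kesidis, Y. Jin, A.P. Azad and E. Altman. Stable Nash equilibria of medium access games under symmetric, socially altruistic behavior. arXiv:1003.5324, 2010.

[2] Y. Jin and G. Kesidis. Equilibria of a noncooperative game for heterogeneous users of an ALOHA network. *IEEE Commun. Lett.*, 2002.

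[3] J. Lyu, Y.H. Chew and W.-C. Wong. Aloha games with spatial reuse. arXiv:1304.3640, 2013.

[4] P. Antoniadis, S. Fdida, C. Griffin, Y. Jin and G. Kesidis. Distributed medium access control with conditionally altruistic users. *EURASIP J. Wireless Commun. Netw.*, 2013.

[5] M.E. Fisher and A.T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 1958.

[6] D.G. Saari and C.P. Simon. Effective price mechanisms. *Econometrica*, 1978.

[7] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.*, 2003.

[8] M.-A. Belabbas. Sparse stable systems. *Systems Control Lett.*, 2013.

[9] A.A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

[10] Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.

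[11] P. Kokotović, H.K. Khalil and J. O'Reilly. *Singular Perturbation Methods in Control*. Academic Press, 1986.

[12] D.J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[13] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 2003.

[14] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

[15] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, 2020.

[16] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. *Proc. SODA*, 2021.

[17] Z. Nie. Matrix anti-concentration inequalities with applications. arXiv:2111.05553, 2021.

[18] A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.*, 1997.

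[19] G. Ben Arous and O. Zeitouni. Large deviations from the circular law. *ESAIM Probab. Stat.*, 1998.

[20] A. Sankar, D.A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

[21] H.L. Trentelman, A.A. Stoorvogel and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.
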